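# The Price of Running Consensus in Heavy-Tailed Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative stochastic bandits whose rewards have only $1+\varepsilon$ moments and whose agents communicate by *running consensus*, so that they hold approximate pull counts and raw empirical means. The best regret known with these statistics is polynomial in the horizon $T$, and Dubey and Pentland (2020) predicted that the optimal logarithmic rate is out of reach. We show that when the means are read at any fixed precision, the optimal rate is $\exp(\Theta(\sqrt{\ln T}))$ on every connected network. The lower bound allows unlimited memory and central control. The upper bound is attained by a memoryless imitation rule that leaves the protocol unchanged and never trims a reward. We also show that optimistic rules, including UCB with any bonus that decreases in the pull count, cannot improve on the exponent $1/(1+\varepsilon)$.

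## 1. Introduction

In a cooperative bandit problem, $M$ agents occupy the vertices of a connected graph $\mathcal G=(V,E)$ and play the same $K$ arms. In every round each agent pulls an arm, receives an independent reward, and communicates with its neighbors. Let arm $k$ have mean $\mu_k$ and gap $\Delta_k=\mu_*-\mu_k$, where $\mu_*=\max_k\mu_k$. If $N_k(T)$ counts its pulls by all agents in $T$ rounds, the *group regret* is
$$R_{\mathcal G}(T)=\sum_k\Delta_k\,\mathbb E N_k(T).$$

A standard way to communicate is running consensus, in which agents repeatedly average their reward sums and pull counts. Each agent thereby tracks the pooled empirical means. When rewards have only a moment of order $p=1+\varepsilon\in(1,2]$, those means concentrate only polynomially.

Dubey and Pentland (2020) obtained regret $O(T^{2/3})$ with this protocol for $p=2$. They suggested that every algorithm built on the empirical mean is suboptimal in $T$, and they recovered $O(\ln T)$ by forwarding individual rewards and trimming them. This leaves open how far their consensus bound can be improved.

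**Contributions.** Our first result proves their prediction for policies that read the consensus estimates at finite resolution, however fine. On every network and for almost every vector of means, a consistent policy of this kind has regret $\exp(\Omega(\sqrt{\ln T/\varepsilon}))$ (Theorem 1).

Next, we consider memoryless rules that read the estimates exactly. The best exponent for optimistic rules is $1/p$. Under finite variance, their $T^{2/3}$ can therefore be lowered to $T^{1/2}$ and, up to logarithms, no further (Theorem 2 and Proposition 1).

Finally, we show that polynomial concentration does not force polynomial regret. The rule Consensus-Imitate uses the same state and messages as Consensus-UCB, and it has regret $\exp(O(\sqrt{\ln T/\varepsilon}))$ on every instance and network (Theorem 3). This is smaller than every power of $T$, and it matches Theorem 1 up to the constant in the exponent.

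## 2. Related Work

**Cooperative Decision-Making.** Running consensus was analyzed for sub-Gaussian bandits by Landgren et al. (2016) and Martínez-Rubio et al. (2019). For heavy tails, the logarithmic bounds of Dubey and Pentland (2020) and Howson et al. (2024) apply robust estimators to individual rewards.

**Heavy-Tailed Bandits.** Bubeck et al. (2013) obtained logarithmic regret with robust estimators, and Agrawal et al. (2021) obtained the optimal constant. Bubeck et al. also showed that the polynomial deviation bound for the empirical mean is tight. That statement concerns one sample size and does not bound regret. For the untrimmed mean, the best regret bound we know is the single-agent $O(T^{1/p})$ of Vakili et al. (2013). Proposition 1 adapts their forced exploration to a network.

**Persistence and Imitation.** Bhattacharya et al. (2019) studied centered random walks with regularly varying steps of index $\alpha$. They showed that the running mean stays in $[a,b]\subset(0,\infty)$ for $n$ steps with probability
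$$\exp\Big(-\frac{\alpha-1+o(1)}{2\ln(b/a)}\ln^2n\Big),$$
by making jumps of geometrically growing size. Our lower bound borrows this jump pattern and combines it with a change of measure in the style of Lai and Robbins (1985). We prove the version we need, which must handle adaptive sampling and consensus weights. Our algorithm combines Pólya-urn sampling with pairwise imitation, familiar from evolutionary game theory (Schlag, 1998).

## 3. Preliminaries

**Finite-Armed Stochastic Bandit.** We rescale the known moment bound to one. An *instance* is a tuple of laws $\nu=(\nu_k)_{k\le K}$ with $\mathbb E_{\nu_k}|X|^p\le1$, so all means lie in $[-1,1]$. We write $\Delta$ for the smallest positive gap. Policies do not depend on the horizon. A policy is *consistent* if $R_{\mathcal G}(T)=o(T^a)$ for every instance and every $a>0$.

**Running Consensus.** Let $P$ be a symmetric stochastic matrix whose off-diagonal entries are supported on $E$. We assume that the eigenvalue $1$ is simple and that all others have modulus at most some $\lambda\in(0,1)$. Let $\zeta_k(t)\in\{0,1\}^V$ indicate who pulls arm $k$ in round $t$, and let $r(t)$ be the vector of rewards. Starting from zero,
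$$\hat s_k(t)=P\big(\hat s_k(t-1)+r(t)\circ\zeta_k(t)\big),\qquad \hat n_k(t)=P\big(\hat n_k(t-1)+\zeta_k(t)\big).$$
Agent $v$ estimates $\mu_k$ by $\hat\mu^v_k=\hat s_k^v/\hat n_k^v$, with $0/0=0$. The counts satisfy
$$\sum_k\hat n_k^v(t)=t,\qquad \sum_v\hat n_k^v(t)=N_k(t).\tag{1}$$

## 4. Lower Bounds

A lower bound must restrict how the estimates are used. A single agent with exact arithmetic and memory could recover every reward by subtracting consecutive sums. We first restrict only the precision. Complete proofs of all results are in the appendix.

**Definition 1 (Finite Resolution).** Let $Q$ be a measurable map on $\mathbb R^K$. A *$Q$-policy* chooses the joint action in round $t+1$ from internal randomness, all past actions, and the readings $Q(\hat\mu^v(s))$ for $v\in V$ and $s\le t$. It has *finite resolution* if $Q$ is locally constant at almost every point.

For example, $Q$ may report each estimate to a thousand digits, together with the exact ranking of the arms. The policy may know $P$ and coordinate the agents without delay.

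**Theorem 1 (Lower Bound).** *Consider a consistent $Q$-policy, an instance with $\mu_*<1$, and a suboptimal arm $k$. Let $h>0$ be such that $Q$ is constant on a neighborhood of the segment $\{\mu-s\mathbf e_k:0\le s\le h\}$. Then*
$$\liminf_{T\to\infty}\frac{\ln \mathbb E N_k(T)}{\sqrt{\ln T}}\ \ge\ \sqrt{\frac2\varepsilon\ln\Big(1+\frac{h}{M\Delta_k}\Big)}.$$

*Proof (sketch).* Replace arm $k$ by an optimal arm with rare negative outliers. One outlier at each geometric scale keeps every reading unchanged for $n$ pulls. This has probability $\exp(-O(\varepsilon\ln^2n))$, and consistency requires it to be at most $T^{-1+o(1)}$.

**Remark 1.** At finite resolution, a suitable $h$ exists for almost every $\mu$. The regret then exceeds every power of $\ln T$, even if the actual rewards are bounded. The cost comes from having to be consistent on the heavy-tailed alternatives.

## 5. The Limits of Optimism

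We now allow exact estimates and restrict memory instead. A *memoryless rule* begins with a fixed schedule in which every agent pulls every arm. Afterwards, agents draw their actions independently, from distributions that depend only on $v$, $t$, $\hat n^v(t)$ and $\hat\mu^v(t)$.

For $K=2$, let $\pi_{v,t}(n,x)$ be the probability of pulling arm 2 when $\hat n_2^v=n$, $\hat\mu_1^v=0$ and $\hat\mu_2^v=x$.

**Definition 2.** A memoryless rule is *monotone* if every $\pi_{v,t}(n,\cdot)$ is nondecreasing on $[-1,-\frac12]$, and *fully monotone* if this holds on $(-\infty,-\frac12]$. It is *optimistic* if every $\pi_{v,t}(\cdot,-\frac12)$ is nonincreasing, and *reinforcing* if every such function is nondecreasing.

Maximizing $\hat\mu_k^v+b_v(\hat n_k^v,t)$ with a bonus that decreases in the count is fully monotone and optimistic. This includes Consensus-UCB.

**Theorem 2.** *Let $\nu^0$ be the instance whose two arms always pay $0$ and $-\frac12$. There is a fixed instance $\nu^1$ such that the following hold on every network, where $\bar R(T)$ is the larger of the regrets on $\nu^0$ and $\nu^1$.*

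*(a) A monotone optimistic rule has $\bar R(T)=\Omega(T^{1/p}/\ln^2T)$.*

*Suppose instead that the rule is reinforcing, or that $M=1$.*

*(b) If it is fully monotone, then $\bar R(T)=\Omega(T^{1/(p+1)}/\ln^2T)$.*

*(c) If it is monotone and consistent, then on $\nu^0$,*
$$\liminf_{T\to\infty}\frac{\ln R_{\mathcal G}(T)}{\sqrt{\ln T}}\ge\sqrt{\frac2\varepsilon\ln\Big(1+\frac1{4M}\Big)}.$$

The exponent in (a) is attained by a monotone optimistic rule.

**Proposition 1.** *Let each agent pull the arm with the smallest $\hat n^v_k(t)$ if this count is below $t^{1/p}$, and otherwise the arm with the largest estimate. The regret is $O(T^{1/p})$ on every instance and network.*

## 6. Cooperation by Imitation

Parts (a) and (b) suggest two departures from the usual design. A trailing arm should receive more exploration when it has been pulled more often. An impossibly low estimate should also count for less than a moderately low one.

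Call an estimate *plausible* if it lies in $[-3,3]$, and *wild* otherwise. Put
$$\kappa=\varepsilon/20,\qquad \ell(x)=\max\{1,\lfloor\log_2(12/x)\rfloor\}\quad(x>0).$$

> **Algorithm 1: Consensus-Imitate.** In the first $10K$ rounds, all agents cycle through the arms together. In each later round $t+1$, agent $v$ does the following.
>
> 1. Draw arms $k,k'$ independently from the distribution $\hat n^v(t)/t$.
> 2. If both estimates are plausible and $\hat\mu^v_{k'}>\hat\mu^v_k$, set
> $$\beta=\Big(1+\frac{\kappa\ln\hat n_k^v}{\ell(\hat\mu^v_{k'}-\hat\mu^v_k)^2}\Big)^{-1}.$$
> Otherwise set $\beta=1$.
> 3. Pull $k$ with probability $\beta$, and $k'$ otherwise.
> 4. Perform the running consensus update.

**Theorem 3.** *On every network and every instance with a suboptimal arm, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{\ln R_{\mathcal G}(T)}{\sqrt{\ln T}}\ \le\ \frac{18\log_2(24/\Delta)}{\sqrt\varepsilon}.$$

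*Proof (sketch).* We track $t$ times the ratio of suboptimal to optimal pulls. When the estimates are accurate, this potential grows very slowly.

An outlier of size $y$ at an arm's $n$th pull makes its estimate wild until about the $y$th pull. Meanwhile the arm keeps its share of the pulls, which costs a factor of about $y/n$. The estimate then crosses the plausible range within a bounded number of doublings of the count, which costs a small power of $y$. The $p$th moment makes these costs summable over all outliers.

**Remark 2.** The algorithm needs no knowledge of $T$, $\Delta$ or $M$, and it uses the graph only through the consensus update. It reads only plausibility flags, rankings and the integer levels $\ell$, so it has finite resolution.

Theorems 1 and 3 together give the optimal rate.

**Corollary 1.** *Fix a network and $K\ge2$. Every consistent finite-resolution policy has regret $\exp(\Omega(\sqrt{\ln T/\varepsilon}))$ on all instances whose mean vector lies outside a null set. One such policy has regret $\exp(O(\sqrt{\ln T/\varepsilon}))$ on all instances.*

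## 7. Conclusion

Under heavy tails, running consensus at finite resolution cannot give logarithmic regret, but it can give regret below every polynomial. Reaching that rate requires giving up optimism.

Our bounds are asymptotic for a fixed instance and network. The constants in the two exponents do not match, and we make no claim about performance at practical horizons. Memoryless rules that read exact estimates and fall outside the hypotheses of Theorem 2 remain open.

## A. Appendix

### A.1 Tapes and Consensus Weights

Give each arm an independent *tape* $X_1,X_2,\dots$ of i.i.d. rewards, independent of the policy's randomness. Order the arm's pulls by round and then by agent, and let the $i$th pull receive $X_i$. For a tape with mean $\mu$, write $Y_i=X_i-\mu$ and $S_N=\sum_{i\le N}Y_i$.

Put $\theta=\lambda^{1/M}$ and $\xi=M/(1-\theta)$. Call weights $W_1,\dots,W_N$ *admissible* if
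$$0\le W_i\le M,\qquad |W_i-1|\le M\theta^{N-i}.$$
In particular, $\sum_i|W_i-1|\le\xi$. An *admissible average* is a ratio $\sum W_iX_i/\sum W_i$ with admissible weights and positive denominator.

Call a tape *$(n,\eta)$-regular* if $\max_{l\le N}|S_l|\le\eta N$ for all $N\ge n$.

**Lemma 1.**

*(i) If an arm has been pulled $N$ times, each agent has $M\hat n=\sum W_i$ and $M\hat s=\sum W_iX_i$ for some admissible weights.*

*(ii) $\mathbb E\max_{l\le n}|S_l|^p\le Cn$, and a tape fails to be $(n,\eta)$-regular with probability at most $C_\eta n^{-\varepsilon}$.*

*(iii) On an $(n,\eta)$-regular tape, for $N\ge n$ and admissible weights, $\max_{i\le N}|Y_i|\le2\eta N$ and $|\sum W_iY_i|\le(1+2\xi)\eta N$.*

*Proof.* If the $i$th pull was made by $u$ in round $s$, its weight at agent $v$ and time $t$ is $W_i=M(P^{t-s+1})_{vu}$. Part (i) follows from $|(P^a)_{vu}-1/M|\le\lambda^a$ and $t-s+1\ge(N-i)/M$.

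The inequality of von Bahr and Esseen (1965) states that $\mathbb E|S_n|^p\le2n\,\mathbb E|Y_1|^p$ for $1\le p\le2$. Doob's inequality then gives the first claim in (ii). For the second, sum the Markov bounds on $\mathbb P(\max_{l\le2^{s+1}n}|S_l|>\eta2^sn)$ over $s\ge0$.

Part (iii) follows from $Y_i=S_i-S_{i-1}$ and $\sum|W_i-1|\le\xi$. ∎

### A.2 Lower Bound

Fix a law $\nu$ with mean $\mu$ and $p$th moment at most one. Fix also $\mu'\in(\mu,1)$ and $h,\delta>0$. Put
$$d=\mu'-\mu,\qquad \rho=1+\frac h{Md}.$$
Given integers $J\ge j_0$, let $n=\lfloor\rho^{j_0}\rfloor$. A tape $H$ is a *disguise* of a tape $X$ if the two agree in their first $n$ entries and, for $n<N\le\rho^J$, every admissible average of $H_1,\dots,H_N$ lies in $[\mu-h-\delta,\mu+\delta]$.

**Lemma 2.** *There is a law $\nu'$ with mean $\mu'$ and $p$th moment at most one such that the following holds for all large $j_0$ and all $J\ge j_0$.*

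*Let $X$ be a $\nu$-tape, $X'$ a $\nu'$-tape, and $\omega$ any random element, all independent. Suppose $\mathbb P((X,\omega)\in\mathcal E)\ge2/3$. Suppose also that $(H,\omega)\in\mathcal F$ whenever $(X,\omega)\in\mathcal E$ and $H$ is a disguise of $X$. Then*
$$\mathbb P((X',\omega)\in\mathcal F)\ge\exp\big(-\tfrac\varepsilon2J^2\ln\rho-CJ\ln J\big),$$
*where $C$ does not depend on $J$, $\mathcal E$ or $\mathcal F$.*

*Proof.* **The alternative law.** Let
$$y_j=d(\rho-1)\rho^j=h\rho^j/M,\qquad q_j=\alpha j^{-2}\rho^{-jp}\qquad(j\ge1).$$
Form $\nu'$ from the component $\alpha\nu$, atoms of mass $q_j$ at $\mu'-y_j$, and one further atom that carries the remaining mass and makes the mean $\mu'$. As $\alpha\to0$, the $p$th moment tends to $|\mu'|^p<1$. Fix $\alpha>0$ small enough.

**Planting outliers.** Choose a small $\eta\in(0,\rho-1)$, and then $j_0$ large. For $j_0\le j\le J$, pick an integer $i_j$ in the window $(\rho^j,(1+\eta)\rho^j]$. The windows are disjoint. For $I=(i_j)$, define a tape $H^I$ that equals $X_i$ for $i\le n$, equals $\mu'-y_j$ at $i_j$, and equals $X'_i$ elsewhere.

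We claim that $H^I$ is a disguise of $X$ whenever $X$ and $X'$ are both $(n,\eta)$-regular. Let $n<N\le\rho^J$. Below, the implied constants depend only on $M,\theta,h,d$. Regularity and the bound $\sum_{i_j\le N}i_j=O(N)$ give
$$G:=\sum_{i\le N}W_i(H_i^I-\mu)=d(N-\rho^{j_0})-\sum_{j:\,i_j\le N}W_{i_j}y_j+O(\eta N).$$
If $N<i_{j_0}$, then $G=O(\eta N)$. Otherwise, let $j$ be the last index with $i_j\le N$. Then $j<J$ and $N<(1+\eta)\rho^{j+1}$.

For $l<j$ we have $N-i_l\ge(\rho-1-\eta)\rho^{j_0}$, so $|W_{i_l}-1|\le\eta$ when $j_0$ is large. Since $\sum_{l=j_0}^{j-1}y_l=d(\rho^j-\rho^{j_0})$,
$$G=d(N-\rho^j)-W_{i_j}y_j+O(\eta N).$$
From $W_{i_j}y_j\le h\rho^j\le hN$ we get $G\ge-hN-O(\eta N)$.

In the other direction, $G\le O(\eta N)$. This is immediate if $N\le(1+2\eta)\rho^j$. For larger $N$ we have $N-i_j\ge\eta\rho^j$, so $W_{i_j}\ge1-\eta$, while $d(N-\rho^j)\le y_j+O(\eta N)$. Dividing by $\sum W_i=N+O(1)$ proves the claim for small $\eta$.

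**Counting.** With probability at least $1/2$, both tapes are regular and $(X,\omega)\in\mathcal E$. On this event $(H^I,\omega)\in\mathcal F$. Moreover, $i_j$ is the only position in its window with value $\mu'-y_j$, because $|X_i'-\mu'|\le2\eta i<y_j$ there. These uniqueness events are disjoint for different $I$.

As a measure, the law of $X'$ is at least $\alpha^n\prod_{j=j_0}^Jq_j$ times the law of $H^I$. Each window contains at least $\eta\rho^j/2$ integers. Summing over $I$ gives
$$\mathbb P((X',\omega)\in\mathcal F)\ge\frac{\alpha^n}2\prod_{j=j_0}^J\frac{\alpha\eta}{2j^2}\rho^{-j\varepsilon},$$
which is the stated bound. ∎

**Proof of Theorem 1.** By compactness, there is a $\delta>0$ such that $Q$ is constant on the box with side $[\mu_k-h-\delta,\mu_k+\delta]$ in coordinate $k$ and sides $[\mu_l-\delta,\mu_l+\delta]$ in the other coordinates.

Every arm is almost surely pulled infinitely often. Otherwise, some event $\{N_l(\infty)\le n_1\}$ has positive probability. It still has positive probability when $\nu_l$ is replaced by a mixture of $\nu_l$ and the point mass at $1$ whose mean exceeds $\mu_*$. That instance has linear regret, contradicting consistency.

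By Lemma 1, all estimates therefore converge almost surely. Choose $t_0$ so that, with probability at least $11/12$, every $\hat\mu^v(t)$ lies in the box for all $t\ge t_0$.

Apply Lemma 2 to $\nu_k$ with $\mu'\in(\mu_*,1)$, taking $j_0$ so large that $n\ge\max\{Mt_0,\xi\}$. Let $\omega$ contain the other tapes and the policy's randomness. Let $J\ge j_0$ be minimal with $\rho^J\ge4\,\mathbb EN_k(T)$. Take $\mathcal F=\{N_k(T)\le\rho^J\}$, and let $\mathcal E$ be its intersection with the event defining $t_0$. By Markov's inequality, $\mathcal E$ has probability at least $2/3$.

On $\mathcal E$, replacing tape $k$ by a disguise changes no action up to round $T$. To see this, suppose the actions agree through round $t<T$. If $N_k(t)\le n$, the estimates agree. If $N_k(t)>n$, then $t>t_0$, and every agent's estimate vector lies in the box in both runs. In either case the readings agree, and so do the next actions. Thus Lemma 2 applies.

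In the alternative instance, $k$ is the only optimal arm. Since $\rho^J=o(T)$, consistency forces $\mathcal F$ to have probability at most $T^{-1+o(1)}$ there. Hence
$$\tfrac\varepsilon2J^2\ln\rho\ge(1-o(1))\ln T.$$
In particular $J\to\infty$, so minimality gives
$$\ln\big(4\,\mathbb EN_k(T)\big)>(J-1)\ln\rho\ge(1-o(1))\sqrt{(2/\varepsilon)\ln\rho\,\ln T}.$$
Let $\mu'\downarrow\mu_*$. ∎

### A.3 Regret of Memoryless Rules

**Proof of Theorem 2.** In $\nu^1$, arm 1 always pays $0$. Arm 2 has mass $\alpha$ at $-\frac12$ and mass $\alpha j^{-2}2^{-jp}$ at $-2^j$ for each $j\ge1$. Its remaining mass lies at one point of $[0,\frac12]$, chosen to make the mean $\frac14$. For small $\alpha$ this is a valid instance.

Couple the run on $\nu^0$ with a second run, marked by primes, that uses another tape for arm 2. Each agent uses the same uniform variable in both runs, and pulls arm 2 when that variable is at most $\pi_{v,t}$. Write $N,N'$ for the counts of arm 2 and $a_T=\mathbb EN(T)$.

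*(a)* Let $y$ be the least power of two that is at least $20a_T$ and at least a large constant. With probability at least $1/2$, we have $N(T)\le y/5$ and the $\nu^1$-tape is $(y/2,\eta)$-regular, for a small fixed $\eta$.

On this event, replace any one of the first $y/2$ entries by $-y$. It is then the only such entry among them. Whenever $N'\in[0.9y,1.2y]$, every primed estimate is within $0.05$ of $\frac14-y/N'$, and so lies in $[-1,-\frac12]$. Lemma 1(i) also gives $\hat n_2'^{\,v}\ge\hat n_2^v$ for every $v$.

By monotonicity and optimism, each primed pull of arm 2 made from this range is matched by an unprimed pull. Therefore
$$N'(T)\le0.9y+M+y/5\le1.2y.$$
Summing over the position of the outlier, as in Lemma 2, shows that this has probability $\Omega(y^{1-p}/\ln^2y)$ under $\nu^1$.

If $y\ge T^{1/p}$, the regret on $\nu^0$ is $\Omega(T^{1/p})$. Otherwise, the regret on $\nu^1$ is $\Omega(Ty^{1-p}/\ln^2y)=\Omega(T^{1/p}/\ln^2T)$.

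*A comparison for (b) and (c).* As long as the primed estimates stay in the interval on which the rule is monotone, we have $N'\le N$. For a reinforcing rule, induction shows that the primed agents pulling arm 2 form a subset of the unprimed ones. Indeed, $P$ has nonnegative entries, so this inclusion preserves $\hat n_2'\le\hat n_2$. For $M=1$, the primed count can overtake only from a tie, and monotonicity prevents this.

*(b)* Fix $n$ with $M\theta^n\le\frac12$, and let $y$ be the least power of two with $y\ge16Ma_T$. With probability $\Omega(y^{-p}/\ln^2y)$, we have $N(T)\le y/(4M)$, and the primed tape begins with $-y$ followed by $n$ copies of $-\frac12$.

For $N'\le n+1$, all primed estimates are then at most $-\frac12$. The same holds for $n+1<N'\le y/(4M)$, since
$$\sum W_i\big(X'_i+\tfrac12\big)\le-\tfrac12\big(y-\tfrac12\big)+MN'\le0.$$
The comparison gives $N'(T)\le y/(4M)$. Conclude as in (a), according to whether $y\ge T^{1/(p+1)}$.

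*(c)* Apply Lemma 2 to the point mass at $-\frac23$, with $h=\delta=\frac16$ and $\mu'\in(0,1)$. Every admissible average of a disguise, up to length $\rho^J$, lies in $[-1,-\frac12]$.

Let $\omega$ be the uniform variables, and let $J\ge j_0$ be minimal with $\rho^J\ge4a_T$. By the comparison, the lemma applies to $\mathcal E=\{N(T)\le\rho^J\}$ and $\mathcal F=\{N'(T)\le\rho^J\}$. Finish as in the last paragraph of the proof of Theorem 1, noting that $\rho\to1+1/(4M)$ as $\mu'\downarrow0$. ∎

**Proof of Proposition 1.** A forced pull of arm $k$ requires $N_k(t)\le MT^{1/p}+\xi$, so there are $O(T^{1/p})$ forced pulls. At an unforced pull, every arm has $N_k(t)\ge t^{1/p}$. By Lemma 1, such a pull is suboptimal with probability $O(t^{-\varepsilon/p})$. These probabilities sum to $O(T^{1/p})$. ∎

### A.4 Regret of Consensus-Imitate

Fix the instance and the network, and put $\delta=\Delta/4\le\frac12$. All $o(1)$ terms refer to $T\to\infty$ and are uniform over rounds and tapes.

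Let $\mathcal B$ be the event that $|Y_i|\le T^2$ for the first $MT$ entries of every tape. Markov's inequality gives $\mathbb P(\mathcal B^c)\le2KM/T$.

We first assign each tape a budget for the damage its outliers can cause. We then show that these budgets pay for every round in which the estimates mislead the agents.

**Blocks.** For one tape and $0\le j\le\log_2(MT)$, let block $j$ consist of the counts in $[2^j,2^{j+1})$. Set
$$U_j=2^{-j}\max_{2^j\le N<2^{j+1}}|S_N-S_{2^j-1}|.$$
The $U_j$ are independent, and Lemma 1 gives $\mathbb EU_j^p\le C2^{-j\varepsilon}$. With $\eta=\delta/(12(1+\xi))$, call block $j$

- a *shock* if $U_j>\eta$;
- *rough* if $j$ or $j-1$ is a shock, and *smooth* otherwise;
- *early* if $2^j<\ln^2T$, and *late* otherwise.

For a smooth block $j$, let $i$ be the last shock before it. Put $Z=S_{2^{i+1}-1}$, or $Z=0$ if there is no such shock, and define $a_j=2^{-j}|Z|$.

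**Lemma 3.** *On $\mathcal B$ and for large $T$, suppose an arm's count $N\le MT$ lies in a late smooth block $j$, and some agent's absolute estimation error for that arm exceeds $\delta$. Then all agents' absolute errors for that arm lie in $[a_j/3,4a_j/3]$ and are within a factor two of one another.*

*Proof.* We have $|S_N-Z|\le2\eta N$. Entries in blocks $j-1$ and $j$ satisfy $|Y_l|\le2\eta N$, and earlier entries have $N-l>2^{j-1}$. Hence
$$\Big|\sum W_lY_l-Z\Big|\le2(1+\xi)\eta N+\xi\theta^{2^{j-1}}T^2\le\delta N/5.$$
Also $\sum W_l=(1+o(1))N$. An error above $\delta$ therefore forces $|Z|/N\ge(\frac45-o(1))\delta$. Every error then lies between $\frac34-o(1)$ and $\frac54+o(1)$ times $|Z|/N$. Finally, $|Z|/N\in(a_j/2,a_j]$. ∎

**The budget.** Call a block *dirty* if it is rough, or smooth with $a_j>\delta/2$. Call it *active* if it is rough, or smooth with $\delta/2<a_j\le12$. Put $g_j=1$ on rough blocks and $g_j=\ell(8a_j)^{-2}$ on smooth active blocks.

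Set $c_j=(\ln T)^{1/4}$ on early blocks. On late blocks, set
$$c_j=(1+\kappa)\mathbf 1\{j\text{ dirty}\}+3\big(1+\kappa g_j(j+1)\ln2\big)\mathbf 1\{j\text{ active}\}.$$
The budget remaining at count $N$ is
$$\Psi(N)=\exp\Big(\sum_jc_j\int_{[2^j,\,2^{j+1}+M]\cap[N,\infty)}\frac{ds}s\Big).$$
This function is nonincreasing, is at least one, and is determined by the tape.

**Lemma 4.** $\mathbb E\Psi(1)\le\exp(o(\sqrt{\ln T}))$.

*Proof.* Early blocks contribute $O((\ln T)^{1/4}\ln\ln T)$ to $\ln\Psi(1)$. For a late block, the integral is $(1+o(1))\ln2$.

Blocks before the first shock are not dirty. Consider the stretch of blocks from a shock $i$ up to, but excluding, the next shock. Only its first two blocks can be rough, and after them $a_j$ halves from one block to the next. Its dirty blocks therefore form an initial segment, of length $d_i$ say. Its number of active blocks is bounded by a constant depending on $\delta$. Over these active blocks, $j+1\le i+d_i$ and
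$$\sum g_j\le2+\sum_{s\ge0}\ell(96\cdot2^{-s})^{-2}=7+\sum_{l\ge2}l^{-2}<8.$$
Since $24\ln2<17$,
$$\sum_{j\text{ late}}c_j\le(1+18\kappa)\sum_{i\text{ shock}}d_i+\sum_{i\text{ shock}}(17\kappa i+C).\tag{2}$$

Fix $\sigma<1$ with $(1+18\kappa)/\sigma<p$. This is possible because $18\kappa=0.9\varepsilon$. If $j$ is smooth and dirty, then
$$\delta/2<a_j\le\sum_{l\le j-2}2^{l-j}U_l.$$
Blocks that are not shocks contribute at most $\eta/2\le\delta/4$. So some shock $l\le j$ satisfies
$$U_l>\tfrac\delta4(1-2^{\sigma-1})2^{\sigma(j-l)}.$$
Counting the blocks $j$ that each shock can account for, and adding the rough blocks, gives
$$\sum_{i\text{ shock}}d_i\le\sum_{i\text{ shock}}\big(C+\sigma^{-1}\log_2(U_i/\eta)\big).$$

Substitute this in (2) and use $17\kappa<0.9\varepsilon$. For large $T$, the late blocks contribute to $\Psi(1)$ a factor of at most
$$\prod_{i\text{ shock}}C\,2^{0.9\varepsilon i}(U_i/\eta)^p.$$
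By independence, its expectation is at most $\prod_{i\ge0}(1+C'2^{-0.1\varepsilon i})<\infty$. ∎

**The potential.** Let $O$ be the set of optimal arms. At time $t$, write
$$n_k=N_k(t)/M,\qquad x=\sum_{k\in O}n_k,\qquad m=t-x.$$
Put
$$\ell_0=\ell(\Delta/2),\qquad r_0=\exp\big(\ell_0\sqrt{(\ln T)/\kappa}\big),\qquad b=\frac{\ell_0^2}{\kappa\ln r_0},\qquad r=\lceil Kr_0/b\rceil.$$
For large $T$ we have $10K\le r\le T$. Every $\hat n_k^v(t)$ is at least $10$ for $t\ge r$. Define
$$\Phi_t=\frac{m+r}x,\qquad V_t=t\,\Phi_t\prod_k\Psi_k(N_k(t)).$$
Let $\mathbb E_t$ condition on all tapes and on the first $t$ rounds, and set
$$\Lambda=1+t\big(\mathbb E_t[\Phi_{t+1}/\Phi_t]-1\big).$$

Call time $t$ *ordered* if, at every agent, each plausible estimate of an optimal arm exceeds each plausible estimate of a suboptimal arm by at least $\Delta/2$.

**Lemma 5.** *For $t\ge r$:*

*(i) always, $\Lambda\le2+\frac1{x+1}$;*

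*(ii) if $t$ is ordered, $\Lambda\le1+\frac1{x+1}$;*

*(iii) if $t$ is ordered and no estimate is wild, $\Lambda\le2b+\frac2{x+1}+\frac{2K^2\xi^2}t$.*

*Proof.* If a fraction $w$ of the agents pull suboptimal arms in round $t+1$, then $\Phi_{t+1}=(m+r+w)/(x+1-w)$. This is convex in $w\in[0,1]$. With $y=\mathbb E_tw$, it follows that
$$\mathbb E_t[\Phi_{t+1}/\Phi_t]-1\le f(y):=-\frac{1-y}{x+1}+\frac y{m+r}.$$
The affine function $f$ has slope $f'=\frac1{x+1}+\frac1{m+r}$.

Let $z_v=\sum_{k\notin O}\hat n_k^v/t$. By (1), the average of the $z_v$ is $z=m/t$. By Lemma 1, $|z_v-z|\le K\xi/t$. Direct substitution gives
$$tf(z)\le\frac1{x+1},\qquad tf(z^2)\le-1+\frac2{x+1}.$$

Agent $v$ pulls a suboptimal arm with probability at most $z_v+z_v(1-z_v)$. By concavity, $y\le z+z(1-z)$. Since $z(1-z)f'\le1/t$, this proves (i).

At an ordered time, no agent switches from an optimal arm to a suboptimal one. Thus $y\le z$, which proves (ii).

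In (iii), suppose the first draw is a suboptimal arm with $\hat n_k^v\ge r_0$ and the second is optimal. Then $\beta\le b$. Arms with smaller counts have total sampling probability at most $Kr_0/t\le br/t$. So agent $v$ pulls a suboptimal arm with probability at most $z_v^2+b(1-z_v)(z_v+r/t)$. The second term is concave in $z_v$, and averaging gives
$$y\le z^2+\frac{K^2\xi^2}{t^2}+\frac{bx(m+r)}{t^2}.$$
Now use $f'\le2$ and $x(m+r)f'\le t+r\le2t$. ∎

**Lemma 6.** *On $\mathcal B$, for large $T$ and $r\le t<T$,*
$$\mathbb E_tV_{t+1}\le V_t\exp\Big(\frac{2b+2M/\ln^2T}t+\frac{2K^2\xi^2}{t^2}\Big).$$

*Proof.* Take any arm $k$, with its count in block $j$. Let $D$ agents pull it in round $t+1$, and put $y_k=\mathbb E_tD/M$.

The arm's budget is multiplied by at most $(1+D/N_k)^{-c_j}$. This is convex in $D\in[0,M]$, and at $D=M$ it is at most $1-c_j/(n_k+1+c_j)$. The other budgets do not increase, and $\Phi_{t+1}/\Phi_t\ge x/(x+1)$. Consequently,
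$$\frac{\mathbb E_tV_{t+1}}{V_t}\le\exp\Big(\frac{\Lambda-\Gamma_k}t\Big),\qquad \Gamma_k:=\frac x{x+1}\cdot\frac{t\,y_kc_j}{n_k+1+c_j}\ge0.\tag{3}$$
We consider five cases, each assuming that the earlier ones fail. In the first four we find an arm with $\Gamma_k\ge\Lambda$.

*Case 1: some arm $k$ is in an early block.* Each agent pulls it with probability at least $\hat n_k^v/(t(1+\kappa\ln\hat n_k^v))$. Since $10\le\hat n_k^v\le N_k$,
$$ty_k\ge\max\Big\{8,\frac{n_k}{1+\ln N_k}\Big\}.$$
Also,
$$\frac{c_j}{n_k+1+c_j}\ge\frac12\min\Big\{1,\frac{c_j}{n_k+1}\Big\}.$$
Here $c_j=(\ln T)^{1/4}$ and $\ln N_k=O(\ln\ln T)$. For large $T$, therefore, $\Gamma_k\ge\frac{10}{11}\cdot4>3\ge\Lambda$.

From now on all counts are in late blocks. Thus $x\ge\ln^2T/M$, and $c_j=O(j)=o(n_k)$ for every arm. It follows that
$$\Gamma_k\ge(1-o(1))\,c_j\,ty_k/n_k.\tag{4}$$

*Case 2: some arm $k$ is in a rough block.* Here $g_j=1$, and $\ln\hat n_k^v\le(j+1)\ln2$ at every agent. By (1),
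$$ty_k\ge\frac{n_k}{1+\kappa g_j(j+1)\ln2}.\tag{5}$$
The block is active, so (4) gives $\Gamma_k\ge3-o(1)\ge\Lambda$.

Now all counts are in smooth blocks. Let $\tau$ be the largest plausible estimate over all agents and arms, or $-3$ if there is none. Let $e_k$ be the largest absolute error among the plausible estimates of arm $k$, or $0$ if there is none. Call $k$ a *suspect* if
$$e_k>\delta\qquad\text{and}\qquad\tau\le\mu_k+5e_k.$$

*Case 3: some arm $k$ is a suspect.* Since $\delta<e_k\le4$, Lemma 3 shows that its block is active and that $6e_k\le8a_j$. At an agent where its estimate is plausible, it trails any other plausible estimate by at most $6e_k$. The level in step 2 of the algorithm is then at least $\ell(8a_j)$. At an agent where its estimate is wild, $\beta=1$. So (5) holds again, and $\Gamma_k\ge3-o(1)\ge\Lambda$.

If there is no suspect, then time $t$ is ordered. This is vacuous when no estimate is plausible. Otherwise, it follows from three observations.

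- The arm attaining $\tau$ must have $e_k\le\delta$. Hence $\tau\le\mu_*+\delta$.
- Every optimal arm must then have $e_k\le\delta$, so its plausible estimates are at least $\mu_*-\delta$.
- If a suboptimal arm had a plausible estimate above $\mu_*-3\delta$, then $e_k>\Delta_k-3\delta\ge\Delta_k/4\ge\delta$. Also $\tau-\mu_k\le\Delta_k+\delta<5e_k$, so it would be a suspect.

*Case 4: some estimate of an arm $k$ is wild.* Its error exceeds $2$. By Lemma 3, the block is dirty and every agent's error for this arm exceeds $1$. A plausible estimate would give $e_k>1$ and make $k$ a suspect. So the arm is wild at every agent, and $ty_k\ge n_k$. By (4) and Lemma 5(ii),
$$\Gamma_k\ge1+\kappa-o(1)\ge\Lambda.$$

*Case 5: none of the above.* The time is ordered and no estimate is wild. Lemma 5(iii) and (3) give the claim. ∎

**Proof of Theorem 3.** We have $V_r\le r^2\prod_k\Psi_k(1)$. At time $T$ we have $m\le V_T$, because $x\le T$. Iterate Lemma 6 on $\mathcal B$, use $m\le T$ on $\mathcal B^c$, and average over the independent tapes. Since every gap is at most $2$,
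$$R_{\mathcal G}(T)\le2M\Big(r^2e^{2b\ln T+O(1)}\prod_k\mathbb E\Psi_k(1)+2KM\Big).$$
Both $\ln r$ and $b\ln T$ equal $(1+o(1))\ell_0\sqrt{(\ln T)/\kappa}$. Lemma 4 therefore gives
$$\ln R_{\mathcal G}(T)\le(4\sqrt{20}+o(1))\,\ell_0\sqrt{(\ln T)/\varepsilon}.$$
Finally, $4\sqrt{20}<18$ and $\ell_0\le\log_2(24/\Delta)$. ∎

## References

- Agrawal, S., Juneja, S., and Koolen, W. M. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
- Bhattacharya, A., Palmowski, Z., and Zwart, B. Persistence of heavy-tailed sample averages: principle of infinitely many big jumps. arXiv:1902.09922, 2019.
- Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.
- Dubey, A. and Pentland, A. Cooperative multi-agent bandits with heavy tails. *ICML*, 2020. arXiv:2008.06244.
- Howson, B., Filippi, S., and Pike-Burke, C. QuACK: a multipurpose queuing algorithm for cooperative $k$-armed bandits. arXiv:2410.23867, 2024.
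- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- Landgren, P., Srivastava, V., and Leonard, N. E. On distributed cooperative decision-making in multiarmed bandits. *European Control Conference*, 2016.
- Martínez-Rubio, D., Kanade, V., and Rebeschini, P. Decentralized cooperative stochastic bandits. *NeurIPS*, 2019.
- Schlag, K. H. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory*, 1998.
- Vakili, S., Liu, K., and Zhao, Q. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. *IEEE Journal of Selected Topics in Signal Processing*, 2013.
- von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.
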